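# DISTRIBUTED COORDINATE DESCENT AT THE RATE OF THE OFF-DIAGONAL HESSIAN

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many communication rounds are needed to minimize a convex function whose coordinates are split among $n$ clients. Let $\delta$ bound the block off-diagonal part of the Hessian, and let $\rho$ be the Lipschitz constant of that part. Let $L$ be the smoothness constant and $R$ the initial distance to a minimizer. The minimax number of rounds for accuracy $\varepsilon$ is

$$\Theta\left(R\sqrt{\frac{\delta}{\varepsilon}\,\min\Big\{\frac L\delta,\ \log n,\ \log\Big(2+\frac{\varepsilon}{\varepsilon_\star}\Big)\Big\}}\right),\qquad \varepsilon_\star=\frac{\delta^{7/3}R^{2/3}}{\rho^{4/3}}.$$

Both $L$ and $\rho$ may be infinite. The previous guarantee was $\mathcal O(R\sqrt{M/\varepsilon})$, where the cross-coupling constant $M$ was only known to lie between $\delta$ and $\sqrt n\,\delta$. For $\varepsilon\le\varepsilon_\star$, our method replaces $M$ by $\delta$, with no dependence on the number of clients. The upper bound is deterministic. The lower bound covers all randomized protocols with unlimited local computation. We also show that the largest possible ratio $M/\delta$ is $\Theta(\log n)$.

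## 1 Introduction

Coordinate descent reduces a large optimization problem to a sequence of small ones (Nesterov, 2012). It suits systems in which each client owns a block of the variables, as in feature-partitioned and vertical federated learning (Richtárik & Takáč, 2016; Liu et al., 2022). Synchronization dominates the cost in such systems. Ideally, the number of rounds would depend only on how strongly different blocks interact, while the curvature inside each block would be handled locally.

Anonymous (2026) obtained a guarantee of this kind with the Proximal-Point Coordinate Descent Scheme (PiCS), in which each client solves a regularized problem over its own block. The accelerated version, A-PiCS, takes $\mathcal O(R\sqrt{M/\varepsilon})$ rounds, where $M$ is a *cross-coupling* constant. That paper also proves a matching lower bound for linear-span methods.

The constant $M$ compares partial gradients at $n$ different points, which makes it difficult to estimate. A more direct measure of interaction is the largest spectral norm $\delta$ of the off-diagonal Hessian. The two agree for quadratics. In general, Anonymous (2026) shows that $\delta\le M\le\sqrt n\,\delta$ and leaves this gap open. In terms of $\delta$, the known upper and lower bounds on communication therefore differ by $n^{1/4}$.

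When can a general convex function be minimized in as few rounds as a quadratic with the same $\delta$, and what is the cost otherwise? We answer both questions up to universal constants.

**Contributions.** **Cross-coupling at a given step length (Section 3).** We prove $M\le\lceil\log_2n\rceil\delta$ and show that this order is attained. For steps of length $r$, the coupling is also $\mathcal O(\delta\log(2+\rho r/\delta))$, whatever the value of $n$. **Damped acceleration (Section 4).** We give a variant of A-PiCS that pays only for the coupling at its typical step length. **Lower bounds (Section 5).** We construct convex functions on which every randomized protocol must pay the remaining logarithm. **Minimax complexity (Section 6).** The bounds match jointly in $n,\delta,\rho,L,R$ and $\varepsilon$.

Appendix A discusses related work and the origins of our techniques. The proofs are in Appendices B–E.

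## 2 Setting and Preliminaries

**Setting.** We minimize $f:\mathbb R^d\to\mathbb R$, starting from the origin. The variable is $x=(x^{(1)},\dots,x^{(n)})$, with $n\ge2$ and $x^{(i)}\in\mathbb R^{d_i}$. Let $U_i$ embed block $i$ into $\mathbb R^d$. In each round, the server announces an anchor $y$. Client $i$ then works with its *slice* $u\mapsto f(y+U_iu)$ and replies. As in Anonymous (2026), our method uses one anchor per round and only gradients of slices.

Our lower bounds allow more. The server may announce $B$ anchors per round, for any $B$ fixed independently of the dimension, and it receives all $n$ slices through each anchor in full. Anchors and the output may be arbitrary measurable functions of earlier replies and a random seed.

**Notation.** Norms are Euclidean or spectral. For a set $S$ of blocks, let $P_S=\sum_{i\in S}U_iU_i^\top$ and $P_{-S}=I-P_S$. For singletons we write $P_i$ and $P_{-i}$. Set $\operatorname{off}(H)=H-\sum_iP_iHP_i$. We will use

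$$0\preceq H\preceq cI\quad\Longrightarrow\quad\|\operatorname{off}(H)\|\le c,\tag{1}$$

which holds because $0\preceq\sum_iP_iHP_i\preceq cI$ as well.

**Definition 2.1.** Let $\delta,R>0$, $\rho\in[0,\infty]$ and $L\in[\delta,\infty]$. The class $\mathcal F_n(\delta,\rho,L,R)$ consists of the convex $C^2$ functions that have a minimizer $x^\star$ with $\|x^\star\|\le R$ and satisfy, for all $x,y$:

- (A1) $\|\operatorname{off}(\nabla^2f(x))\|\le\delta$;
- (A2) $\|\operatorname{off}(\nabla^2f(x)-\nabla^2f(y))\|\le\rho\|x-y\|$;
- (A3) $\|\nabla^2f(x)\|\le L$.

An infinite constant means that the condition is dropped. By (1), requiring $L\ge\delta$ loses nothing. Adding a block-separable function does not affect (A1) or (A2).

Let $\mathcal R(\varepsilon)$ be the least $T$ such that, for every choice of block dimensions, some $T$-round protocol achieves $f(\hat x)-f^\star\le\varepsilon$ with probability at least $1/2$ on each $f$ in the class. We write

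$$\kappa=\frac{\delta R^2}{\varepsilon},\qquad\chi=\frac{\rho R}{\delta\kappa^{3/4}}=\Big(\frac{\varepsilon}{\varepsilon_\star}\Big)^{3/4}.$$

All constants hidden in $\mathcal O,\Omega,\Theta$ are universal.

## 3 Cross-coupling at a Given Step Length

Define

$$\mathcal E(x,h)=\Big(\sum_{i=1}^n\|\nabla_if(x+P_{-i}h)-\nabla_if(x)\|^2\Big)^{1/2}.$$

The cross-coupling constant of Anonymous (2026) is $M=\sup_{x,\,h\ne0}\mathcal E(x,h)/\|h\|$.

**Theorem 3.1.** *Let $f\in C^2$, not necessarily convex, satisfy (A1). Then*

$$M\le\lceil\log_2n\rceil\,\delta.\tag{2}$$

*If (A2) also holds with $\rho<\infty$, then for all $x,h$ and every integer $k\ge0$,*

$$\mathcal E(x,h)\le(k+1)\delta\|h\|+2^{-k/2-1}\rho\|h\|^2.\tag{3}$$

Bound (2) can be substituted into every communication guarantee for PiCS, including the nonconvex and Polyak–Łojasiewicz ones. Its order cannot be improved, even for convex functions with scalar blocks.

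**Proposition 3.2.** *The function $f(x)=(1+\|x\|^2)\ln(1+\|x\|^2)$ on $\mathbb R^n$ is convex, satisfies (A1) with $\delta=4$, and has $M\ge2\ln n$.*

A better estimate of $M$ therefore cannot give a rate independent of $n$. We use (3) instead.

## 4 Damped Accelerated PiCS

A *trial* at an anchor $y$ with coefficient $\lambda>0$ takes two rounds. In the first, client $i$ approximately minimizes $f(y+U_iu)+\frac\lambda2\|u\|^2$ and returns a point $h^{(i)}$ with

$$\|\nabla_if(y+U_ih^{(i)})+\lambda h^{(i)}\|\le\tfrac\lambda4\|h^{(i)}\|.\tag{4}$$

This is a PiCS step with a slightly tighter tolerance. In the second round, the server collects $\nabla f(y+h)$. It *accepts* the trial if

$$\|\nabla f(y+h)+\lambda h\|\le\tfrac\lambda2\|h\|.\tag{5}$$

Algorithm 1 sets its momentum for a coefficient $\mu$ that may be much smaller than $M$. When a trial fails, it raises $\lambda$ at the same anchor and applies the momentum damping of Carmon et al. (2022). By (3), only long steps can fail, and the analysis shows that long steps are rare.

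**Algorithm 1** (Damped Accelerated PiCS)

**Input:** $\delta,R,\varepsilon$ and an integer $K\ge4$. Set $\mu=4K\delta$, $x_0=v_0=0$ and $A_0=0$.

For $t=0,1,\dots$:

1. If $A_t\ge R^2/(2\varepsilon)$, output $x_t$.
2. Find $a_t>0$ with $\mu a_t^2=A_t+a_t$. Set $A_t'=A_t+a_t$ and $y_t=(A_tx_t+a_tv_t)/A_t'$.
3. Run trials at $y_t$ with $\lambda=\mu,2\mu,4\mu,\dots$ until one is accepted. Denote its coefficient by $\lambda_t=2^{j_t}\mu$ and its step by $h_t$.
4. With $z_t=y_t+h_t$ and $\gamma_t=2^{-j_t}$, set
$$A_{t+1}=A_t+\gamma_ta_t,\qquad x_{t+1}=\frac{(1-\gamma_t)A_tx_t+\gamma_tA_t'z_t}{A_{t+1}},\qquad v_{t+1}=v_t-\gamma_ta_t\nabla f(z_t).$$

**Theorem 4.1.** *For $f\in\mathcal F_n(\delta,\rho,\infty,R)$, Algorithm 1 outputs $\hat x$ with $f(\hat x)-f^\star\le\varepsilon$ after*

$$\mathcal O\Big(1+\sqrt{K\kappa}+\big(2^{-K/2}\rho R/\delta\big)^{2/3}\Big)$$

*rounds. The last term can be omitted if $K\delta\ge M$, and in particular if $K\ge\log_2n$.*

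The choice $K=4$ requires no knowledge of $\rho$. It gives $\mathcal O\big(1+R\sqrt{\delta/\varepsilon}+(\rho R/\delta)^{2/3}\big)$ rounds for every $n$.

**Remark 4.2 (local work).** Suppose the slices of client $i$ are $L_i$-smooth, and let $D$ be the norm of its exact local minimizer. The method of Lan et al. (2023), used as in Anonymous (2026, Section G.2), reaches local gradient norm $\lambda D/5$ in $\mathcal O(\sqrt{1+L_i/\lambda})$ gradient calls. Strong convexity then gives $\|h^{(i)}\|\ge4D/5$, so (4) holds.

## 5 Communication Lower Bounds

Fix integers $T\ge0$ and $B\ge1$, and put $N=2T+2$. The block dimensions of the functions below depend on $n$, $T$ and $B$.

**Theorem 5.1.** *Let $n\ge2$ and $\theta=(\ln n)/\pi$. There is a random function*

$$F\in\mathcal F_n\big(68,\ C_0n,\ 68+4\theta,\ \sqrt{18nN^3}\big),$$

*with $C_0$ universal, on which every $T$-round protocol has $F(\hat x)-F^\star\ge\theta nN/2$ with probability at least $0.9$. The full Hessian of $F$ is $C_0n$-Lipschitz.*

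The function is a chain whose links have curvature of order $\log n$. A link turns on only when several clients move along it together. A single client cannot detect it, however far it moves within its slice. The link turns on gradually over order $\log n$ scales, which keeps the off-diagonal Hessian bounded.

When $\rho$ is small, this function is not admissible and we need a quadratic one.

**Theorem 5.2.** *There is a random quadratic $F\in\mathcal F_2(2,0,4,\sqrt{2N^3})$ on which every $T$-round protocol has $F(\hat x)-F^\star\ge N/4$ with probability at least $0.9$.*

By (2), this quadratic has $M\le2$. After rescaling, it removes the linear-span restriction from the $\Omega(R\sqrt{M/\varepsilon})$ bound of Anonymous (2026).

## 6 Minimax Complexity and Comparison to Baselines

**Theorem 6.1 (main result).** *There is a universal constant $\kappa_0$ such that, for all $n\ge2$, $\rho\in[0,\infty]$, $L\in[\delta,\infty]$ and $\kappa\ge\kappa_0$,*

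$$\boxed{\ \mathcal R(\varepsilon)=\Theta\big(\sqrt{\kappa\Lambda}\big),\qquad\Lambda=\min\{L/\delta,\ \log_2n,\ \log_2(2+\chi)\}.\ }$$

*The upper bound is attained deterministically, with one anchor per round.*

Table 1: Communication rounds on $\mathcal F_n(\delta,\rho,L,R)$.

| Result | Rounds | Reference |
|---|---|---|
| Accelerated gradient descent | $\mathcal O(R\sqrt{L/\varepsilon})$ | Nesterov (2018) |
| A-PiCS with $M\le\sqrt n\,\delta$ | $\mathcal O(n^{1/4}R\sqrt{\delta/\varepsilon})$ | Anonymous (2026) |
| Linear-span lower bound | $\Omega(R\sqrt{\delta/\varepsilon})$ | Anonymous (2026) |
| Minimax, $\varepsilon\le\varepsilon_\star$ | $\Theta(R\sqrt{\delta/\varepsilon})$ | Theorem 6.1 |
| Minimax, $\rho=L=\infty$ | $\Theta(R\sqrt{\delta\log(n)/\varepsilon})$ | Theorem 6.1 |
| Minimax, all parameters | $\Theta(R\sqrt{\delta\Lambda/\varepsilon})$ | Theorem 6.1 |

For $\varepsilon\le\varepsilon_\star$, general convex functions cost no more communication than quadratics. This applies, for example, to logistic regression with features of either sign. In this regime the coefficient $M$ of A-PiCS is replaced by $\delta$, and the best constants always satisfy $\delta\le M$. The theorem also says when local computation helps: it improves the worst-case order of accelerated gradient descent exactly when $L/\delta\gg\log(2+\min\{n,\chi\})$.

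## 7 Conclusion

The off-diagonal Hessian determines the communication complexity up to the factor $\sqrt\Lambda$. This factor is necessary, and it becomes constant below an explicit accuracy threshold. Two limitations remain. Algorithm 1 takes $\delta$ as input, and its best tuning also uses $\rho$. The lower bounds use high-dimensional blocks, so they do not settle the complexity for blocks of fixed dimension.

## A Related Work

**Partitioned variables.** The closest work is Anonymous (2026), from which we take the communication model, the constant $M$ and the local subproblems. Chen et al. (2016) prove lower bounds for restricted classes of feature-partitioned algorithms. Zindari et al. (2025) study local steps in weakly coupled games. Luo et al. (2026) give decoupled methods for saddle problems and variational inequalities, with communication governed by cross Lipschitz constants. For saddle problems they prove optimality among gradient-span methods.

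**Acceleration.** Condition (5) is due to Monteiro & Svaiter (2013). The damped update and its potential inequality come from Carmon et al. (2022), and we reprove the inequality for completeness. Fixing the regularization in advance and bounding the extra work in aggregate follows Kovalev & Gasnikov (2022).

**Proof techniques.** Our dyadic decomposition resembles those used for uniformly stable algorithms by Feldman & Vondrák (2019) and Bousquet et al. (2020). Theorem 5.1 builds on the chain of Nesterov (2018) and on the flat regions and random rotations of Woodworth & Srebro (2016). Its new ingredient is the convex link that vanishes on entire slices. Theorem 5.2 combines the two-client embedding of Anonymous (2026) with the block Krylov simulation idea of Chewi et al. (2023). A randomized lower bound for centralized quadratic minimization was proved by Simchowitz (2018).

## B Proofs for Section 3

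### B.1 Proof of Theorem 3.1

Write $H^\circ=\operatorname{off}(\nabla^2f)$. For disjoint sets of blocks $S,S'$, we have $P_S\nabla^2fP_{S'}=P_SH^\circ P_{S'}$. Integrating along a segment gives, for every $z$,

$$\|P_S[\nabla f(z+P_{S'}h)-\nabla f(z)]\|\le\delta\|P_{S'}h\|.\tag{6}$$

Give each block a label in $\{0,1\}^k$. Let $S_l(i)$ be the set of blocks whose first $l$ bits agree with those of $i$. In particular, $P_{-S_0(i)}=0$. Define $\Delta_1,\dots,\Delta_k,r\in\mathbb R^d$ by

$$\Delta_l^{(i)}=\nabla_if(x+P_{-S_l(i)}h)-\nabla_if(x+P_{-S_{l-1}(i)}h),$$
$$r^{(i)}=\nabla_if(x+P_{-i}h)-\nabla_if(x+P_{-S_k(i)}h).$$

Then $\mathcal E(x,h)=\|\Delta_1+\dots+\Delta_k+r\|$.

Each class at level $l-1$ splits into two classes $S,S'$ at level $l$, one of which may be empty. By (6), $\|P_S\Delta_l\|\le\delta\|P_{S'}h\|$, and the same holds with $S$ and $S'$ exchanged. Summing squares over all classes gives $\|\Delta_l\|\le\delta\|h\|$.

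If $k=\lceil\log_2n\rceil$, the labels can be chosen distinct. Then $r=0$, which proves (2).

For general $k$, let $S=S_k(i)$ and $z_S(t)=x+P_{-S}h+tP_Sh$. Then

$$r^{(i)}=\int_0^1U_i^\top H^\circ\big(z_S(t)-tP_ih\big)P_{S\setminus\{i\}}h\,dt.$$

Define $\tilde r^{(i)}$ by the same formula with $H^\circ$ evaluated at $z_S(t)$. The diagonal blocks of $H^\circ$ vanish, so

$$P_S\tilde r=\int_0^1P_SH^\circ(z_S(t))P_Sh\,dt.$$

Hence $\|\tilde r\|\le\delta\|h\|$. By (A2),

$$\|r-\tilde r\|^2\le\frac{\rho^2}4\sum_i\ \sum_{j\in S_k(i)\setminus\{i\}}\|h^{(i)}\|^2\|h^{(j)}\|^2.$$

Under independent uniform labels, two distinct blocks share a label with probability $2^{-k}$. Some labeling therefore makes the right side at most $2^{-k-2}\rho^2\|h\|^4$. The triangle inequality gives (3). ∎

### B.2 Proof of Proposition 3.2

The gradient is $2(1+\ln(1+\|x\|^2))x$, and the Hessian is

$$2\big(1+\ln(1+\|x\|^2)\big)I+\frac{4xx^\top}{1+\|x\|^2}\succeq0.$$

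The first term is diagonal, so (1) gives (A1) with $\delta=4$. For $x=(t,\dots,t)$ and $h=-x$, we have $x+P_{-i}h=te_i$. Therefore

$$\frac{\mathcal E(x,h)}{\|h\|}=2\ln\frac{1+nt^2}{1+t^2}\longrightarrow2\ln n\qquad(t\to\infty).\qquad∎$$

## C Proofs for Section 4

### C.1 Rejections force long steps

**Lemma C.1.** *Every trial with $\lambda\ge4M$ is accepted. If $\rho=0$, Algorithm 1 rejects no trial. If $0<\rho<\infty$ and $j_t\ge1$, then*

$$\|h_t\|\ge\gamma_t^{-2}r_0,\qquad r_0:=\frac{2^{K/2}\delta}{16\rho}.$$

*Proof.* Let $G(h)$ be the vector with blocks $\nabla_if(y+U_ih^{(i)})$. Since $y+U_ih^{(i)}=(y+h)-P_{-i}h$, we have

$$\|\nabla f(y+h)-G(h)\|=\mathcal E(y+h,-h).$$

By (4), a rejected trial must therefore satisfy $\mathcal E(y+h,-h)>\frac\lambda4\|h\|$. This proves the first claim.

Suppose $j=j_t\ge1$. Let $h$ be the last rejected step of iteration $t$. Its coefficient is $\lambda=4\ell\delta$, where $\ell=2^{j-1}K\ge K+4(j-1)$. Applying (3) with $k=\ell-2$ gives

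$$\ell\delta\|h\|<(\ell-1)\delta\|h\|+2^{-\ell/2}\rho\|h\|^2.$$

This is impossible if $\rho=0$. Otherwise it yields $\|h\|>2^{\ell/2}\delta/\rho\ge4^{j+1}r_0$.

The accepted step $h'=h_t$ has coefficient $2\lambda$. By (4),

$$G(h)=-\lambda(h-e),\qquad G(h')=-\lambda(2h'-e'),$$

with $\|e\|\le\|h\|/4$ and $\|e'\|\le\|h'\|/2$. The slices are convex, so $G$ is monotone. Thus

$$\|h-h'\|^2\le\langle h'+e-e',\,h-h'\rangle,$$

and so $\|h-h'\|\le\frac32\|h'\|+\frac14\|h\|$. It follows that $\frac34\|h\|\le\frac52\|h'\|$. In particular, $\|h'\|\ge\|h\|/4\ge4^jr_0$. ∎

### C.2 Proof of Theorem 4.1

By (2) and Lemma C.1, the numbers $j_t$ are bounded. Since $a_t\ge1/\mu$, the algorithm stops after finitely many iterations, say $T$.

**Accuracy.** Let $\Phi_t=A_t(f(x_t)-f^\star)+\frac12\|v_t-x^\star\|^2$ and $g=\nabla f(z_t)$. Note that $A_{t+1}=(1-\gamma_t)A_t+\gamma_tA_t'$. Convexity gives

$$\begin{aligned}
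A_{t+1}(f(x_{t+1})-f^\star)-A_t(f(x_t)-f^\star)
&\le\gamma_t\big[A_t'f(z_t)-A_tf(x_t)-a_tf^\star\big]\\
&\le\gamma_t\langle g,\,A_t'z_t-A_tx_t-a_tx^\star\rangle\\
&=\gamma_t\langle g,\,A_t'h_t+a_t(v_t-x^\star)\rangle.
\end{aligned}$$

The distance term of $\Phi_t$ changes by $-\gamma_ta_t\langle g,v_t-x^\star\rangle+\frac12\gamma_t^2a_t^2\|g\|^2$. Also $\gamma_ta_t^2=A_t'/\lambda_t$. Adding the two contributions and using (5),

$$\Phi_{t+1}-\Phi_t\le\frac{\gamma_tA_t'}{2\lambda_t}\Big(\|g+\lambda_th_t\|^2-\lambda_t^2\|h_t\|^2\Big)\le-\frac38\mu A_t'\|h_t\|^2.$$

Since $\Phi_0\le R^2/2$, we obtain $f(x_T)-f^\star\le R^2/(2A_T)\le\varepsilon$ and

$$\sum_{t<T}\mu A_{t+1}\|h_t\|^2\le\tfrac43R^2.\tag{7}$$

**Iterations without rejection.** From $\mu a_t=\sqrt{\mu A_t'}\ge\sqrt{\mu A_{t+1}}$, we get

$$\sqrt{\mu A_{t+1}}-\sqrt{\mu A_t}=\frac{\gamma_t\mu a_t}{\sqrt{\mu A_{t+1}}+\sqrt{\mu A_t}}\ge\frac{\gamma_t}2.$$

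Hence $s_t:=\gamma_0+\dots+\gamma_t\le2\sqrt{\mu A_{t+1}}$. Because $A_{T-1}<R^2/(2\varepsilon)$,

$$s:=s_{T-1}\le1+2\sqrt{2K\kappa}.$$

At most $s$ iterations have $j_t=0$, and each uses one trial. This finishes the proof if $K\delta\ge M$ or $\rho=0$.

**Iterations with rejections.** Let $0<\rho<\infty$ and $\mathcal D=\{t<T:j_t\ge1\}$. Lemma C.1 and (7) give the first bound below, and comparison with an integral gives the second:

$$\sum_{t\in\mathcal D}s_t^2\gamma_t^{-4}\le\frac{16R^2}{3r_0^2},\qquad\sum_{t<T}\gamma_ts_t^{-2/3}\le\int_0^su^{-2/3}\,du=3s^{1/3}.$$

Iteration $t$ uses $1+j_t\le3\cdot2^{j_t/4}=3\gamma_t^{-1/4}$ trials. By Hölder's and Young's inequalities,

$$\sum_{t\in\mathcal D}\gamma_t^{-1/4}\le\Big(\sum_{t\in\mathcal D}\gamma_ts_t^{-2/3}\Big)^{3/4}\Big(\sum_{t\in\mathcal D}s_t^2\gamma_t^{-4}\Big)^{1/4}=\mathcal O\big(s^{1/4}(R/r_0)^{1/2}\big)=\mathcal O\big(s+(R/r_0)^{2/3}\big).$$

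Each trial costs two rounds, and the theorem follows. ∎

## D Proofs for Section 5

### D.1 The nonlinear hard instance

Set $m=\sqrt n$. Define convex $C^2$ functions $\psi,g:\mathbb R\to\mathbb R$ that vanish on $(-\infty,1]$ and have

$$\psi''(w)=\max\{0,\,1-|w-2|\},\qquad g''(s)=\begin{cases}\dfrac1s\sin\dfrac{\pi\ln s}{\ln m},&1\le s\le m,\\[4pt]0,&\text{otherwise.}\end{cases}$$

Integration gives

$$0\le\psi'\le1,\qquad(\psi')^2\le2\psi,\qquad\psi(w)\le|w|,\qquad\psi(3)=\psi'(3)=1,\tag{8}$$

$$0\le g'\le g'(m)=\theta,\qquad0\le sg'(s)-g(s)=\int_0^sug''(u)\,du\le m.\tag{9}$$

Each block lies in $\mathbb R^p$. Let $\xi_1,\dots,\xi_N$ be a uniformly random orthonormal family in $\mathbb R^p$, and put $\xi_{N+1}=0$. Define linear maps $W_k:(\mathbb R^p)^n\to\mathbb R^n$ by

$$(W_kx)_i=\langle\xi_k-\xi_{k+1},\,x^{(i)}\rangle.$$

On both $\mathbb R^n$ and $(\mathbb R^p)^n$, let $\Pi$ be the orthogonal projection that subtracts the average over clients. Then $\Pi W_k=W_k\Pi$ and $\sum_k\|W_kh\|^2\le4\|h\|^2$.

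With $\eta=(200N^3)^{-1/2}$, define

$$Q_k(x)=4\|\Pi W_kx\|^2+\eta^2\|x\|^2,\qquad\tau_k(x)=\sqrt{n+Q_k(x)},\qquad\Psi_k(x)=\sum_{i=1}^n\psi\big((W_kx)_i\big).$$

The $k$-th link is $\phi_k=\tau_k\,g(\Psi_k/\tau_k)$, and the hard function is

$$F(x)=8\|\Pi x\|^2+N\eta^2\|x\|^2-\theta\sum_{i=1}^n\langle\xi_1,x^{(i)}\rangle+\sum_{k=1}^N\phi_k(x).\tag{10}$$

Let $F_0$ denote the same function with $\eta$ replaced by $0$.

**Lemma D.1.** *The functions $F$ and $F_0$ are convex. Moreover, $\|\operatorname{off}(\nabla^2F)\|\le68$, $\|\nabla^2F\|\le68+4\theta$, and $\nabla^2F$ is $\mathcal O(n)$-Lipschitz.*

*Proof.* Fix $x$, $h$ and $k$, and put $s=\Psi_k/\tau_k$. Dots denote derivatives at $x$ in the direction $h$. Then

$$\ddot\phi_k=\frac{g''(s)}{\tau_k}(\dot\Psi_k-s\dot\tau_k)^2+g'(s)\ddot\Psi_k-\big(sg'(s)-g(s)\big)\ddot\tau_k.\tag{11}$$

Cauchy–Schwarz and (8) give

$$\dot\Psi_k^2\le2\Psi_k\|W_kh\|^2,\qquad\dot\tau_k^2\le Q_k(h),\qquad0\le\ddot\tau_k=\frac{Q_k(h)-\dot\tau_k^2}{\tau_k}\le\frac{Q_k(h)}m.$$

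We also have

$$\sum_kQ_k(h)\le16\|\Pi h\|^2+N\eta^2\|h\|^2\le17\|h\|^2.\tag{12}$$

We bound the three terms of (11) in turn.

- The first term is nonnegative and vanishes unless $1\le s\le m$. On that range, $g''(s)\le1/s$ and $s\le\tau_k$. The term is thus at most $4\|W_kh\|^2+2Q_k(h)$, and its sum over $k$ is at most $50\|h\|^2$.
- The second term equals $g'(s)\sum_i\psi''((W_kx)_i)(W_kh)_i^2$. This is a *block-diagonal* quadratic form in $h$. Its sum over $k$ lies in $[0,4\theta\|h\|^2]$.
- The third term, including its sign, lies in $[-Q_k(h),0]$ by (9). The quadratic part of (10) contributes $16\|\Pi h\|^2+2N\eta^2\|h\|^2$. By (12), this contribution plus all the third terms lies in $[0,18\|h\|^2]$.

Hence $\nabla^2F=D+E$, where $D$ is block diagonal, $0\preceq D\preceq4\theta I$ and $0\preceq E\preceq68I$. The same argument applies when $\eta=0$. Together with (1), this proves everything except the Lipschitz bound.

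For that bound, write $\phi_k(x)=\varphi(W_kx,\eta x)$. Here $\varphi$ is the composition of $\Gamma(a,\tau)=\tau g(a/\tau)$, on the convex set $\{a\ge0,\tau\ge m\}$, with the map

$$(w,z)\mapsto\Big(\sum_i\psi(w_i),\ \sqrt{n+4\|\Pi w\|^2+\|z\|^2}\Big).$$

This inner map has first derivative of norm $\mathcal O(m)$. Its second derivative has norm $\mathcal O(1)$ and is $\mathcal O(1)$-Lipschitz.

By (9), $\|\nabla\Gamma\|=\mathcal O(m)$. The entries of $\nabla^2\Gamma$ are $\pm s^jg''(s)/\tau$ for $j=0,1,2$, where $s=a/\tau$. The functions $s^jg''(s)$ are $\mathcal O(1)$-Lipschitz, bounded by $m$, and supported on $[1,m]$. On that range, $\|\nabla s\|\le\sqrt2$. So $\nabla^2\Gamma$ has norm $\mathcal O(1)$ and is $\mathcal O(1/m)$-Lipschitz.

By the chain rule, $\nabla^2\varphi$ has Lipschitz constant $\mathcal O(m^3/m+m)=\mathcal O(n)$. Finally, $\sum_k\|(W_kh,\eta h)\|^2\le5\|h\|^2$, so the Lipschitz constant of $\nabla^2F$ is at most $5^{3/2}$ times that of $\nabla^2\varphi$. ∎

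Since $\|\operatorname{off}(H)\|\le2\|H\|$ for every $H$, condition (A2) also holds with constant $\mathcal O(n)$.

### D.2 Hidden links and the optimality gap

Put $\zeta=\eta/(6m)$. Call a point $y$ *$t$-blind* if

$$|\langle\xi_k,y^{(j)}\rangle|\le\zeta\|y^{(j)}\|\qquad\text{for all }k\ge t\text{ and all }j.$$

**Lemma D.2.** *If $y$ is $t$-blind and $k\ge t$, then $\phi_k$ vanishes on every slice through $y$.*

*Proof.* Let $x=y+U_iu$ and $w=W_kx$. For $j\ne i$, we have $|w_j|\le2\zeta\|x^{(j)}\|$. Hence $e:=\sum_{j\ne i}|w_j|\le\eta\|x\|/3$. For any $j\ne i$,

$$|w_i|\le|w_i-w_j|+e\le\sqrt2\|\Pi w\|+e.$$

By (8), $\Psi_k\le\sqrt2\|\Pi w\|+2e$. Therefore $\Psi_k^2\le4\|\Pi w\|^2+8e^2\le\tau_k^2$, and $g(\Psi_k/\tau_k)=0$. ∎

**Lemma D.3.** *The function $F$ has a minimizer with $\|x^\star\|^2\le18nN^3$. Every $(T+1)$-blind point $x$ satisfies $F(x)-F^\star\ge\theta nN/2$.*

*Proof.* By (9), $\partial_\tau\Gamma\in[-m,0]$. Passing from $F_0$ to $F$ increases each $\tau_k$ by at most $\eta^2\|x\|^2/(2m)$. Thus

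$$F_0(x)+\tfrac12N\eta^2\|x\|^2\le F(x)\le F_0(x)+N\eta^2\|x\|^2.\tag{13}$$

The function $F_0$ is convex and invariant under permutations of the clients. Replacing all blocks by their average $\bar x$ therefore does not increase it. Set

$$u_k=\langle\xi_k,\bar x\rangle,\qquad w_k=u_k-u_{k+1},\qquad q(w)=\frac{g(m\psi(w))}m.$$

Then

$$F_0(x)\ge F_0(\bar x,\dots,\bar x)=n\sum_{k=1}^N\big[q(w_k)-\theta w_k\big].\tag{14}$$

The function $q$ is convex and nonnegative, with $q'(3)=\theta$ and $q(3)\le\theta$. So $q(w)-\theta w$ is minimized at $w=3$, with value $-\beta$, where $\beta=3\theta-q(3)\ge2\theta$. Consequently $\min F_0=-nN\beta$. This value is attained at the point $x^\circ$ whose blocks all equal $3\sum_k(N+1-k)\xi_k$, and $\|x^\circ\|^2\le9nN^3$.

By (13), $F$ is coercive and has a minimizer $x^\star$. Combining $F(x^\star)\le F(x^\circ)$ with (13) gives $\|x^\star\|^2\le2\|x^\circ\|^2\le18nN^3$. Since $\theta\ge(\ln2)/\pi>0.22$, we also have

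$$F^\star\le-nN\beta+9nN^4\eta^2\le-nN\beta+\theta nN/4.$$

Now let $x$ be $(T+1)$-blind. Then $n|u_{T+1}|\le\zeta m\|x\|=\eta\|x\|/6$. In (14), bound each of the first $T$ summands below by $-\beta$. For the others, use $q\ge0$ and $\sum_{k>T}w_k=u_{T+1}$. With (13), this gives

$$F(x)\ge-nT\beta-\frac{\theta\eta\|x\|}6+\frac{N\eta^2\|x\|^2}2\ge-nT\beta-\frac{\theta^2}{72N}\ge-nT\beta-\frac{\theta nN}4.$$

The claim follows because $n(N-T)\beta\ge\theta nN$. ∎

### D.3 Proof of Theorem 5.1

Lemmas D.1 and D.3 show that $F$ belongs to the stated class.

Fix the protocol's random seed. Consider an auxiliary run in which round $t$ is answered using (10) with the links $\phi_t,\dots,\phi_N$ deleted. These answers depend only on $\xi_1,\dots,\xi_t$. Treat the output as an anchor of round $T+1$. In this run, the anchors of round $t$ are functions of $\xi_1,\dots,\xi_{t-1}$.

Conditionally on those vectors, each $\xi_k$ with $t\le k\le N$ is uniform on the unit sphere of a subspace of dimension at least $p-N$. For every block $y^{(j)}$ of a round-$t$ anchor, Markov's inequality gives

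$$\Pr\big[\,|\langle\xi_k,y^{(j)}\rangle|>\zeta\|y^{(j)}\|\,\big]\le\frac1{\zeta^2(p-N)}.$$

There are at most $BnN^2$ such events. Choose $p\ge N+10BnN^2/\zeta^2$. Then, with probability at least $0.9$, all round-$t$ anchors are $t$-blind for every $t\le T+1$.

On this event, Lemma D.2 and induction on $t$ show that the auxiliary run coincides with the true run. The true output is therefore $(T+1)$-blind, and Lemma D.3 gives the stated gap. Averaging over the seed completes the proof. ∎

### D.4 Proof of Theorem 5.2

**The instance.** Let $J$ be the symmetric tridiagonal $N\times N$ matrix with

$$c^\top Jc=\sum_{k=1}^N(c_k-c_{k+1})^2,\qquad c_{N+1}=0.$$

Then $0\prec J\preceq4I$, and $c^\star=J^{-1}e_1$ has entries $c_k^\star=N+1-k$.

Identify each of the two blocks with $\mathbb R^{N\times p}$ under the Frobenius inner product. Let $V$ be a Haar-random orthogonal map of this space, and fix a unit vector $\omega\in\mathbb R^p$. Define $\mathcal Ax=V^{-1}(J\,V(x))$, $b=V^{-1}(e_1\omega^\top)$ and

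$$F(x,y)=\|x-y\|^2+\langle\mathcal Ax,y\rangle-\langle b,x+y\rangle.$$

The Hessian has diagonal blocks $2I$ and off-diagonal blocks $\mathcal A-2I$. Its eigenvalues lie in $[0,4]$, and its off-diagonal part has norm at most $2$. With $u=(x+y)/2$ and $w=(x-y)/2$,

$$F=\langle\mathcal Au,u\rangle-2\langle b,u\rangle+\langle(4I-\mathcal A)w,w\rangle.$$

So $x=y=V^{-1}(c^\star\omega^\top)$ is a minimizer, its squared norm is at most $2N^3$, and

$$F(x,y)-F^\star\ge\big\|J^{1/2}\big(V(u)-c^\star\omega^\top\big)\big\|_{\mathrm F}^2.\tag{15}$$

Both slices through $(x,y)$ are determined by the anchor together with $\mathcal Ax$, $\mathcal Ay$ and $b$.

**Deferred sampling.** Fix the protocol's seed, and reveal $V$ only when it is needed. If $V$ has been revealed on a subspace $S$, its restriction to $S^\perp$ is conditionally a Haar-random isometry onto $V(S)^\perp$.

To evaluate $V$ on a new unit direction in $S^\perp$, we may therefore take a fresh standard Gaussian matrix, project it onto $V(S)^\perp$, and normalize. This adds that Gaussian matrix to the span $V(S)$. Evaluating $V^{-1}(Z)$, with separate randomness, adds only $Z$ to $V(S)$.

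In each round, we first evaluate $V$ at the $2B$ anchor blocks. We then evaluate $V^{-1}$ at $J$ times each result, and at $e_1\omega^\top$. After round $T$, we evaluate $V$ at the average $\hat u$ of the two output blocks. The evaluations of $V$ use at most $2BT+1$ Gaussian matrices, which we draw in advance. Let $Y\subseteq\mathbb R^p$ be the span of all their rows, and set

$$\mathcal K_t=\big\{c\,\omega^\top+Z:\ c\in\operatorname{span}(e_1,\dots,e_t),\ \text{all rows of }Z\text{ lie in }Y\big\}.$$

The Gaussian matrices lie in $\mathcal K_0$, and $J\mathcal K_{t-1}\subseteq\mathcal K_t$. By induction, $V(S)\subseteq\mathcal K_t$ after round $t$. Hence $V(\hat u)=c\,\omega^\top+Z\in\mathcal K_T$.

**The gap.** Let $\omega_\perp$ be the projection of $\omega$ onto $Y^\perp$. Projecting the rows of a matrix onto $Y^\perp$ cannot increase its Frobenius norm. Since $c_k=0$ for $k>T$, the right side of (15) at the output is at least

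$$(c-c^\star)^\top J(c-c^\star)\,\|\omega_\perp\|^2\ge(N-T)\|\omega_\perp\|^2.$$

The law of $Y$ is rotation invariant, so $\mathbb E[1-\|\omega_\perp\|^2]\le N(2BT+1)/p$. Take $p\ge20N(2BT+1)$. By Markov's inequality, $\|\omega_\perp\|^2\ge1/2$ with probability at least $0.9$. The gap is then at least $N/4$. ∎

## E Proof of Theorem 6.1

**Upper bound.** If $\Lambda=L/\delta$, accelerated gradient descent uses $\mathcal O(R\sqrt{L/\varepsilon})=\mathcal O(\sqrt{\kappa\Lambda})$ gradients (Nesterov, 2018), at one round each. Otherwise, run Algorithm 1 with $K=\max\{4,\lceil2\Lambda\rceil\}$.

- If $\Lambda=\log_2n$, the last term in Theorem 4.1 is absent.
- If $\Lambda=\log_2(2+\chi)$, then $2^{-K/2}\rho R/\delta\le\kappa^{3/4}$, so that term is at most $\sqrt\kappa$.

In both cases the algorithm uses $\mathcal O(\sqrt{\kappa\Lambda})$ rounds.

**Lower bound.** For $F\in\mathcal F_{n'}(\delta_F,\rho_F,L_F,R_F)$ and $\alpha>0$, the function

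$$f(x)=\alpha(R/R_F)^2F(R_Fx/R)$$

lies in $\mathcal F_{n'}(\alpha\delta_F,\ \alpha\rho_FR_F/R,\ \alpha L_F,\ R)$. Its optimality gaps are those of $F$ multiplied by $\alpha R^2/R_F^2$. If $n'<n$, add blocks on which $f$ does not depend. Their slices reveal nothing new.

Suppose a $T$-round protocol succeeds on the whole class with probability at least $1/2$, and let $N=2T+2$. Any gap that occurs with probability at least $0.9$ under a distribution on the class must then be at most $\varepsilon$.

Apply Theorem 5.2 with $\alpha=\delta/4$. The rescaled function is admissible for all $\rho\ge0$ and $L\ge\delta$, and its gap is at least $\delta R^2/(32N^2)$. Hence $N^2\ge\kappa/32$. This gives $N=\Omega(\sqrt{\kappa\Lambda})$ whenever $\Lambda\le\Lambda_0$, for any fixed universal constant $\Lambda_0$.

Now let $\Lambda>\Lambda_0$, with $\Lambda_0$ sufficiently large. We may assume $N^2\le\kappa\Lambda$, since otherwise the same conclusion already holds. Apply Theorem 5.1 with $n'=\lfloor2^{\Lambda/2}\rfloor\in[2,n]$ clients and $\alpha=\delta/72$. Then $\Lambda/10\le\theta\le\Lambda$, and

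$$\alpha\delta_F\le\delta,\qquad\alpha L_F\le\delta\Lambda\le L.$$

For a universal constant $C$,

$$\frac{\alpha\rho_FR_F}R\le\frac{C\delta(n'N)^{3/2}}R\le C\,2^{3\Lambda/4}\Lambda^{3/4}\,\frac{\delta\kappa^{3/4}}R\le(2^\Lambda-2)\frac{\delta\kappa^{3/4}}R\le\rho.$$

The third inequality holds because $\Lambda_0$ is large, and the last because $2^\Lambda-2\le\chi$. The rescaled function is therefore admissible. Its gap is at least

$$\frac\delta{72}\cdot\frac{R^2}{18n'N^3}\cdot\frac{\theta n'N}2=\Omega\Big(\frac{\delta\Lambda R^2}{N^2}\Big).$$

Thus $N=\Omega(\sqrt{\kappa\Lambda})$ in all cases. Since $\Lambda\ge1$, a sufficiently large $\kappa_0$ gives $T=N/2-1=\Omega(\sqrt{\kappa\Lambda})$. ∎
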